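\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,linktocpage=true,citecolor=blue}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Equivalence of Universal Priors from Two Machines
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Solomonoff obtained a universal prior by feeding coin flips to a
universal Turing machine \cite{Solomonoff:64}. Levin obtained one by
averaging over all enumerable semimeasures \cite{Zvonkin:70}. Wood,
Sunehag and Hutter proved that the two recipes yield exactly the same
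priors \cite{Wood:11}. Here we give a simpler proof. Any universal
mixture is the prior of a machine that reads a fixed number of bits,
runs a reference universal machine if they are all zero, and runs one
other machine if they are not. The Kraft--Chaitin theorem is not
needed, nor is any matching of machines with the components of the
mixture. The only tool is Levin's representation of a semimeasure by a
machine, for which we give a short direct proof.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Universal induction predicts how a binary string will continue by
applying Bayes' rule to a single prior. The prior is meant to serve for
every environment in the class $\mathcal{M}$ of enumerable
semimeasures, that is, for every source that a Turing machine can
imitate by flipping coins (Lemma \ref{lem:sampler}).

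Three notions of such a prior are in use. A Solomonoff prior is the
output distribution of a universal monotone machine (Definition
\ref{def:solomonoff}). A universal mixture gives positive weight to
each member of $\mathcal{M}$ (Definition \ref{def:mixture}). A
universally dominant semimeasure need only bound each member of
$\mathcal{M}$ up to a constant factor (Definition \ref{def:dominant}).
Wood, Sunehag and Hutter showed that the first two notions coincide and
that the third is wider \cite[Theorems 14 and 16]{Wood:11}.

The main step is to turn a mixture $\sum_iw_i\nu_i$ into a universal
machine. The proof in \cite{Wood:11} treats every component
separately. It quotes Levin's representation to align the $\nu_i$ with
a list of all machines, expands each $w_i$ as a series of powers of
two, and calls on the Kraft--Chaitin theorem to find a code word for
each term. Sterkenburg extends this approach from fair coins to other
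input measures \cite[Theorem 2.5]{Sterkenburg:17}. He points out that
universality needs separate attention, as the machines built for the
components need not include all machines, and that a single universal
machine among them would be enough.

In Section \ref{sec:equivalence} we split the mixture into just two
parts. The prior $\lambda_V$ of any fixed universal machine $V$ is one
of the components, so
\[
  \xi=2^{-k}\lambda_V+(1-2^{-k})\rho
\]
for some $k$ and some $\rho\in\mathcal{M}$. We take one machine for
$\rho$ and let the first $k$ input bits choose between it and $V$. The
resulting machine is universal because $V$ is. No code has to be
fitted to the weights.

Subtracting a small multiple of a universal object is a known device.
It appears in the theory of halting probabilities
\cite{Calude:01}; see also \cite[Proposition 4]{Bauwens:25}.
Sterkenburg gathers the remainder of a mixture into one semimeasure in
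order to change its weights \cite[Proposition 2.3]{Sterkenburg:17}.
Closest to our argument is Young \cite[Theorem 3.1]{Young:26}, who
subtracts and rescales just as we do in order to compare classes of
mixtures, and then relies on \cite{Wood:11} to pass to machines. Our
observation is that the device proves the theorem of \cite{Wood:11}
itself.

So that no work is left to a citation, Section \ref{sec:definitions}
proves Levin's representation, by a sampler with two rules. Section
\ref{sec:dominant} briefly recovers the remaining results of
\cite{Wood:11}. Figure \ref{fig:classes} shows where each relation is
proved.

\begin{figure}[ht]
\begin{displaymath}
\xymatrix@C=7em@R=3em{
\text{Solomonoff Prior}
  \ar@/^/[r]^{\text{Lemma \ref{lem:M-is-mixture}}}
& \text{Universal Mixture}
  \ar@/^/[l]^{\text{Lemma \ref{lem:mixture-is-M}}}
  \ar@/_/[d]_{\text{Corollary \ref{cor:dominant}}}\\
& \text{Universally Dominant}
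  \ar@/_/@{.>}[u]_{\text{fails: Theorem \ref{thm:strict}}}
}
\end{displaymath}
\caption{Implications between the three notions.}\label{fig:classes}
\end{figure}

\section{Definitions}\label{sec:definitions}

Our setting is that of \cite{Wood:11}. We write $\mathbb{B}^*$ for the
finite binary strings, $\epsilon$ for the empty string and $\ell(x)$
for the length of $x$, and let $\mathbb{N}=\{0,1,2,\dots\}$. For
functions on $\mathbb{B}^*$, the notation $\mu\doteq\nu$ means that
$\mu(x)=\nu(x)$ for all $x\ne\epsilon$.

\begin{definition}
A \textbf{\emph{monotone Turing machine}} $T$ has a work tape, reads
its binary input from left to right, and can only append bits to its
output. By $T(p)$ we mean all that it prints before asking for an
input bit beyond $p$.
\end{definition}

\begin{definition}[Universal machine]\label{def:UTM}
A monotone machine $U$ is universal if there are an effective
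enumeration $\{T_i\}$ of all monotone machines and a computable
prefix-free code $I:\mathbb{N}\to\mathbb{B}^*$ such that
\[
  U(I(i)p)=T_i(p)\quad\forall\,i\in\mathbb{N},\;p\in\mathbb{B}^*,
\]
and $U$ prints nothing on inputs that do not start with a code word.
\end{definition}

The usual interpreter, with $I(i)=1^i0$, is an example.

\begin{definition}
A function $f\ge0$ is \textbf{\emph{enumerable}} if there are rationals
$f_t(x)$, computable from $t$ and $x$, with
$0=f_0(x)\le f_1(x)\le\cdots$ and $f_t(x)\to f(x)$.
\end{definition}

\begin{definition}
A \textbf{\emph{semimeasure}} is a function $\mu:\mathbb{B}^*\to[0,1]$
with $\mu(x)\ge\mu(x0)+\mu(x1)$ for all $x$. The enumerable
semimeasures form the class $\mathcal{M}$. An
\textbf{\emph{enumeration}} of $\mathcal{M}$ is a list $\{\nu_i\}$ of
all its members, repetitions allowed, such that $(i,x)\mapsto\nu_i(x)$
is enumerable.
\end{definition}

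For any such enumeration and any enumerable weights $w_i\ge0$,
\begin{equation}\label{eq:closure}
  \sum_iw_i\le1\quad\Longrightarrow\quad\sum_iw_i\nu_i\in\mathcal{M}.
\end{equation}
Indeed, the semimeasure inequalities can be summed, and finite sums of
products of the approximations increase to the mixture.

\begin{definition}[Semimeasure of a machine]
For a monotone machine $T$, let $\lambda_T(x)$ be the probability that
the output starts with $x$ when the input bits are independent fair
coin flips.
\end{definition}

Equivalently, $\lambda_T(x)$ is the sum of $2^{-\ell(p)}$ over the
minimal $p$ for which $T(p)$ starts with $x$. It is a semimeasure with
$\lambda_T(\epsilon)=1$. Running $T$ for $t$ steps on all inputs of
length $t$ shows that it is enumerable, uniformly in $T$.

The converse is due to Levin \cite[Theorem 3.2]{Zvonkin:70}. Detailed
proofs allocate sets of inputs to outputs in stages, keeping track of
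which inputs are still available; see
\cite[Theorem 3.16.2]{Downey:10} or
\cite[Theorem 1.4]{Sterkenburg:17}, which adapts a construction of
Day. We keep the idea of allocation but avoid the bookkeeping. As in
arithmetic decoding and the interval algorithm \cite{Han:97}, the
machine works with one random real. We shift this real after each
output bit, so that the space belonging to $x$ is always the single
interval $[0,\mu(x))$.

\begin{lemma}[Levin]\label{lem:sampler}
For each $\mu\in\mathcal{M}$ there is a monotone machine $T$ with
$\lambda_T\doteq\mu$.
\end{lemma}

\begin{proof}
We may raise $\mu(\epsilon)$ to $1$. The machine holds a real $r$,
initially the number $0.\omega$ whose binary digits are the input.
When its output so far is $x$, it puts $a_t=\mu_t(x0)$ and
$b_t=\mu_t(x1)$, and tries $t=0,1,2,\dots$ until one of two rules
applies:
\[
\begin{array}{ll}
\text{if } r\in[\,a_t+b_t,\;a_{t+1}+b_t\,),
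  &\text{print $0$ and subtract $b_t$ from $r$;}\\[1mm]
\text{if } r\in[\,a_{t+1}+b_t,\;a_{t+1}+b_{t+1}\,),
  &\text{print $1$ and subtract $a_{t+1}$ from $r$.}
\end{array}
\]
It then starts afresh with the new $x$ and $r$. If no rule ever
applies, it prints nothing more. The machine represents $r$ by the
input bits read so far and the rational total subtracted, so each test
compares $0.\omega$ with two rationals. Finitely many input bits settle
this whenever $0.\omega$ is irrational, which has probability one.

We claim that for every string $x$ and every interval $A$,
\begin{equation}\label{eq:invariant}
  \Pr[\,\text{$T$ reaches output $x$ holding $r\in A$}\,]
  =\text{length of }A\cap[0,\mu(x)).
\end{equation}
For $x=\epsilon$ this says that $0.\omega$ is uniform. Suppose it holds
for $x$. The intervals in the rules lie end to end, so they are
disjoint, and they lie inside $[0,\mu(x))$ because
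$\mu(x0)+\mu(x1)\le\mu(x)$. The first rule shifts its intervals onto
the intervals $[a_t,a_{t+1})$, which partition $[0,\mu(x0))$. The
second shifts its intervals onto the $[b_t,b_{t+1})$, which partition
$[0,\mu(x1))$. Shifts preserve length, so (\ref{eq:invariant}) holds
for $x0$ and $x1$. This proves the claim, and $A=[0,1)$ gives
$\lambda_T(x)=\mu(x)$.
\end{proof}

The three classes of priors are as follows.

\begin{definition}[Solomonoff prior]\label{def:solomonoff}
$\mathcal{U}_M$ consists of the semimeasures $M=\lambda_U$ with $U$
universal.
\end{definition}

\begin{definition}[Universal mixture]\label{def:mixture}
$\mathcal{U}_\xi$ consists of the sums $\xi=\sum_iw_i\nu_i$, where
$\{\nu_i\}$ is any enumeration of $\mathcal{M}$ and $i\mapsto w_i$ is
enumerable, with $w_i>0$ and $\sum_iw_i\le1$.
\end{definition}

\begin{definition}[Universally dominant semimeasure]\label{def:dominant}
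$\mathcal{U}_\delta$ consists of those $\delta\in\mathcal{M}$ such that
each $\mu\in\mathcal{M}$ satisfies $\delta\ge c_\mu\mu$ for some
constant $c_\mu>0$.
\end{definition}

\section{Equality of Solomonoff priors and universal mixtures}
\label{sec:equivalence}

We prove the two inclusions in turn. As in \cite{Wood:11}, priors are
compared on nonempty strings, that is, up to $\doteq$. This cannot be
avoided: $M(\epsilon)=1$, whereas $\xi(\epsilon)<1$ since the zero
semimeasure has positive weight. The first inclusion is the calculation
of \cite[Lemma 10]{Wood:11}, to which we add the values of the
components at $\epsilon$.

\begin{lemma}\label{lem:M-is-mixture}
For each universal machine $U$ there is a universal mixture $\xi$, with
computable weights, such that $\lambda_U\doteq\xi$.
\end{lemma}

\begin{proof}
The events ``the input starts with $I(i)$'' are disjoint, and $U$ is
silent outside them. Their probabilities $w_i=2^{-\ell(I(i))}$
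therefore satisfy
\[
  \sum_iw_i\le1,\qquad \lambda_U\doteq\sum_iw_i\lambda_{T_i}.
\]
By Lemma \ref{lem:sampler} the $\lambda_{T_i}$ list all of
$\mathcal{M}$ up to $\doteq$.

To list $\mathcal{M}$ exactly, replace $\lambda_{T_i}$ by copies
$\nu_{ij}\doteq\lambda_{T_i}$, $j\in\mathbb{N}$, with weights
$2^{-j-1}w_i$ and
$\nu_{ij}(\epsilon):=\max\{\lambda_{T_i}(0)+\lambda_{T_i}(1),\,
\lambda_{T_j}(0)\}$. These are uniformly enumerable semimeasures. Given
$\mu\in\mathcal{M}$, Lemma \ref{lem:sampler} supplies $i$ with
$\lambda_{T_i}\doteq\mu$. Applied to the semimeasure that equals
$\mu(\epsilon)$ at $\epsilon$ and $0$ and vanishes elsewhere, it
supplies $j$ with $\lambda_{T_j}(0)=\mu(\epsilon)$. Then
$\nu_{ij}=\mu$.
\end{proof}

\begin{corollary}[\cite{Zvonkin:70}]\label{cor:dominant}
Universal mixtures and Solomonoff priors belong to
$\mathcal{U}_\delta$.
\end{corollary}

\begin{proof}
We have $\xi\ge w_j\nu_j$ for each $j$. If $M\doteq\xi$ then $M\ge\xi$,
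because $M(\epsilon)=1$.
\end{proof}

\begin{lemma}\label{lem:mixture-is-M}
For each universal mixture $\xi$ there is a universal machine $U$ such
that $\lambda_U\doteq\xi$.
\end{lemma}

\begin{proof}
Let $\xi=\sum_iw_i\nu_i$, and fix any universal machine $V$, with
enumeration $\{T_i\}$ and code $I$. Since $\lambda_V\in\mathcal{M}$, we
have $\lambda_V=\nu_j$ for some $j$. Choose $k\ge1$ with
$c:=2^{-k}<w_j$. Then
\begin{equation}\label{eq:split}
  \xi=c\,\nu_j+(1-c)\rho,\qquad\text{where}\quad
  \rho:=\frac{w_j-c}{1-c}\,\nu_j+\sum_{i\ne j}\frac{w_i}{1-c}\,\nu_i.
\end{equation}
The weights of $\rho$ are positive and enumerable, and their sum is at
most $1$. So $\rho\in\mathcal{M}$ by (\ref{eq:closure}), and Lemma
\ref{lem:sampler} gives a machine $T$ with $\lambda_T\doteq\rho$. Let
$U$ read a string $s$ of $k$ bits and continue by
\[
  U(sp):=\begin{cases}V(p)&\text{if }s=0^k,\\
                      T(p)&\text{otherwise.}\end{cases}
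\]
Then $\lambda_U=c\,\lambda_V+(1-c)\lambda_T\doteq\xi$.

To see that $U$ is universal, put $2^k-1$ copies of $T$ in front of the
list $\{T_i\}$. Code these copies by the $k$-bit strings $s\ne0^k$, and
code $T_i$ by $0^kI(i)$. This code is computable and prefix-free. After
a code word $U$ runs the corresponding machine, and on other inputs it
is silent.
\end{proof}

The proof lists $T$ more than once, as the proof in \cite{Wood:11} does
with every machine. Nothing depends on this freedom.\footnote{Suppose a
standard enumeration $\{T_i\}$ is prescribed, with exactly one code word
per index, and take $V$ universal for it. Padding $T$ with unreachable
states gives a computable sequence $e_0<e_1<\cdots$ of indices of
machines that behave like $T$. Let $m=2^k-1$. Assign the $m$ strings
$s\ne0^k$ to $e_0,\dots,e_{m-1}$, the word $0^kI(e_n)$ to $e_{n+m}$ for
each $n$, and $0^kI(i)$ to every other index $i$. The same $U$ is
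universal with this code.} We have arrived at the theorem.

\begin{theorem}[Wood, Sunehag and Hutter]\label{thm:main}
On nonempty strings, every Solomonoff prior is a universal mixture and
every universal mixture is a Solomonoff prior:
$\mathcal{U}_M=\mathcal{U}_\xi$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:M-is-mixture} and \ref{lem:mixture-is-M} are the two
inclusions.
\end{proof}

\section{Some universally dominant semimeasures are not universal
mixtures}\label{sec:dominant}

Dominance asks only that $\delta-c\nu$ be nonnegative. The proof of
Lemma \ref{lem:mixture-is-M} used more: the remainder was again an
enumerable semimeasure. This is precisely what separates the classes.

\begin{corollary}\label{cor:characterisation}
Let $\delta\in\mathcal{M}$. Then $\delta\doteq M$ for some Solomonoff
prior $M$ if and only if for each $\nu\in\mathcal{M}$ there are $k\ge1$
and $\rho\in\mathcal{M}$ with $\delta\doteq2^{-k}\nu+(1-2^{-k})\rho$.
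\end{corollary}

\begin{proof}
For necessity, write $M$ as a mixture by Lemma \ref{lem:M-is-mixture}
and apply (\ref{eq:split}) with $\nu_j=\nu$. For sufficiency, take
$\nu=\lambda_V$ and build $U$ as in Lemma \ref{lem:mixture-is-M}.
\end{proof}

Singling out one component also gives the gap bound of
\cite[Lemma 15]{Wood:11}. Write $g_\mu(x):=\mu(x)-\mu(x0)-\mu(x1)$, and
let $K$ be prefix complexity. We use only that $n\mapsto2^{-K(n)}$ is
positive and enumerable, with sum at most $1$.

\begin{lemma}\label{lem:gap}
Each Solomonoff prior $M$ has a constant $c>0$ with
\[
  g_M(x)\ge c\,2^{-K(\ell(x))}M(x)\quad\forall x\in\mathbb{B}^*.
\]
\end{lemma}

\begin{proof}
Put $\nu(x):=M(x)\sum_{n\ge\ell(x)}2^{-K(n)}$. From
$M(x0)+M(x1)\le M(x)$ we get $g_\nu(x)\ge2^{-K(\ell(x))}M(x)$. As $\nu$
is enumerable and at most $1$, it lies in $\mathcal{M}$. By Lemma
\ref{lem:M-is-mixture}, $M\doteq\xi=\sum_iw_i\nu_i$ with $\nu_j=\nu$
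for some $j$. Since $M(\epsilon)\ge\xi(\epsilon)$, we have
$g_M\ge g_\xi=\sum_iw_ig_{\nu_i}\ge w_jg_\nu$. Take $c=w_j$.
\end{proof}

\begin{theorem}[Wood, Sunehag and Hutter]\label{thm:strict}
Some $\delta\in\mathcal{U}_\delta$ differs from every universal mixture
on a nonempty string. Hence
$\mathcal{U}_\xi\subsetneq\mathcal{U}_\delta$.
\end{theorem}

\begin{proof}
We use the example of \cite{Wood:11}. Given a Solomonoff prior $M$, let
$\delta(x):=2^{-\ell(x)}$ for $\ell(x)\le1$ and $\delta(x):=M(x)/2$
otherwise. Then $\delta\in\mathcal{M}$ and $\delta\ge M/2$, so
$\delta\in\mathcal{U}_\delta$. If $\delta\doteq\xi$ for a universal
mixture $\xi$, then $\delta\doteq M'$ for a Solomonoff prior $M'$ by
Theorem \ref{thm:main}. This gives $g_{M'}(\epsilon)=0$, contrary to
Lemma \ref{lem:gap}.
\end{proof}

\section{Conclusions}

A universal mixture already contains the prior of a universal machine.
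Once a small share of that prior is set aside, the rest is a single
enumerable semimeasure and can be sampled by a single machine. The
exact equivalence of Solomonoff's and Levin's constructions thus needs
only a sampler and a choice between two machines, and it holds for
every enumeration of $\mathcal{M}$ and all enumerable weights.

The same splitting describes which dominant semimeasures are Solomonoff
priors (Corollary \ref{cor:characterisation}). This gives one answer to
the request in \cite{Wood:11} for a characterisation of the difference
between the two classes.

\end{document}
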